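\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A minimax theorem for asynchronous coalitions,\\ with an application to guts poker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
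Buck, Lee, Platnick, Wheeler, and Zumbrun asked whether a lone player can profit from the gap
between the synchronous and asynchronous coalition values $V_S\leq V_A$ when his opponents
cannot communicate and do not know which round is being played.
We answer this for repeated play in which the lone player sees past actions, the coalition
shares unlimited randomness in advance but receives no feedback, and each member's round counter
is off by an independent geometric amount of mean $L$, drawn once.
Every finite game then has a long-run value $V_L$, with $V_1=V_S$ and $0\leq V_A-V_L=O(L^{-1/2})$.
For almost every finite game, $V_A-V_L$ is either of exact order $L^{-2}$ or exponentially small,
according to a count of supports.
For two-choice Odd Man Out, $V_L\sim-\pi^2/(16L^2)$.
Three-player continuous guts, repeated at unit stakes with thresholds revealed to the lone player,
is exactly fair for all $L\geq5$.
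\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}
This paper concerns repeated play of one player against a coalition whose members have no common clock.
Our aim is to find out what each side can force, and how much timing error it takes to make
collusion worthless.

\medskip

{\bf Coalitions, and the minimax gap.}
Let $n\geq3$. Player 1 chooses an action $a$ from a finite set $A$, and each player $j=2,\dots,n$
chooses $x_j$ from a finite set $B_j$. Put $B=\prod B_j$ and $N=\max|B_j|$.
Player 1 receives $\alpha(a,x)$, which the coalition of players $2$-$n$ seeks to minimize.
We extend $\alpha$ linearly to mixed strategies, and for a distribution $P$ on $B$ we write
$$F(P):=\max_{a\in A}\alpha(a,P).$$
For mixed strategies $p=(p_2,\dots,p_n)$, let $\otimes p$ denote the product distribution.
The \emph{synchronous} and \emph{asynchronous} values of \cite{BLPWZ,BBDJZ} are
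\begin{equation}\label{values}
V_S:=\min_PF(P)\ \leq\ V_A:=\min_pF(\otimes p).
\end{equation}
Up to sign, $V_A$ is the team-maxmin value of von Stengel and Koller \cite{vSK}.

In a single round, player 1 can force $V_S$ and no more, even if his opponents randomize independently.
Such opponents can hold him to $V_A$ and no less. So when $V_S<V_A$ the game has no value.
The paper \cite{BLPWZ} ends by asking whether player 1 has any means, short of negotiation,
of profiting from this gap when his opponents can neither communicate nor tell which round it is.

\medskip

{\bf Coalitions without a common clock.}
Players who can agree on a plan can also agree on a table of random numbers.
We therefore do not assume that they randomize independently, and take away only their clock.
Fix $L\geq1$, put $\theta:=1-1/L$, and define a repeated game $\Gamma_L$ as follows.
\begin{enumerate}
\item The coalition secretly draws a \emph{script} $X=(X^j_u)_{2\leq j\leq n,\,u\geq1}$,
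with $X^j_u\in B_j$, from any law that it likes.
\item Nature draws \emph{offsets} $D_2,\dots,D_n$, independent of each other and of $X$, with
$\Pr(D_j=u)=\theta^{u-1}/L$ for $u\geq1$. They are drawn once and are told to nobody.
\item In round $t=0,1,2,\dots$, player $j$ plays $X^j_{D_j+t}$.
Players $2$-$n$ observe nothing during play. Player 1 observes the actions of earlier rounds.
\end{enumerate}
Thus each member reads his own line of the script, with a round counter whose error has mean $L$.

Let $\gamma_T$ be the expected average payoff to player 1 over the first $T$ rounds.
We say that $\Gamma_L$ \emph{has value} $V_L$ if two conditions hold.
Some strategy of player 1 gives $\liminf_{T\to\infty}\inf\gamma_T\geq V_L$, where the infimum is over
all script laws. Some script law gives $\gamma_T\leq V_L$ for all $T$ against every strategy of player 1.

\medskip

{\bf Earlier work.}
The closest work is that of Babyak, Buck, Dichter, Jiang, and Zumbrun \cite{BBDJZ}, who study the
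one-shot values \eqref{values} and prove that $V_A=0$ for three-player continuous guts.
Brice, Henzinger, and Thejaswini \cite{BHT} interpolate between the two values in a different way,
by sharing dice among subsets of the team.
In repeated games with a common calendar, it is well known that a team may manufacture correlation
from private signals \cite{Le,GT,GH}. Here the situation is reversed: correlation is free, and the calendar is missing.

Our use of entropy follows \cite{NO,GT}. Our estimates of the variation of belief martingales are
in the tradition of Mertens and Zamir \cite{MZ}.
There is an analogue in information theory, where users of a totally asynchronous channel lose the
ability to time-share \cite{HH}. Bounded offsets cost nothing there \cite{CMP}, whereas here they matter.

\subsection{Main results}\label{s:results}

\subsubsection{General games}
Our first result is that, as $L\to\infty$, player 1 captures the entire gap.

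\begin{theorem}[Minimax theorem]\label{t:minimax}
For every finite game and every $L\geq1$, the game $\Gamma_L$ has a value $V_L$, and $V_1=V_S$.
If $|\alpha|\leq1$, then
\begin{equation}\label{universal}
V_A-\sqrt{\frac{2(n-2)\log N}{L}}\ \leq\ V_L\ \leq\ V_A.
\end{equation}
\end{theorem}

So both sides can force $V_A$ in the limit. A single draw of $O(n\log L)$ random bits neutralizes,
up to the error in \eqref{universal}, an unlimited supply of shared randomness.
Up to a logarithm, \eqref{universal} cannot be improved: for each integer $L\geq2$ there is a three-player game,
depending on $L$, with $N=O(L)$ and $V_A-V_L\geq cL^{-1/2}$ (Appendix \ref{s:sharp}).
A simple learning rule already forces $V_A-O(L^{-2/5})$ in any fixed game (Appendix \ref{s:alg}).

For a typical fixed game, convergence is much faster, and we can identify its two regimes.
Let $p^*$ be a minimizer for $V_A$, and let $S\subset A$ be the set of best responses to $\otimes p^*$.
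Let $U$ be the space of vectors $v=(v_2,\dots,v_n)$ in which each $v_j$ has sum zero and vanishes off $\supp p^*_j$.
For $a\in S$, define linear forms $G_a$ and quadratic forms $Q_a$ by
\begin{equation}\label{taylor}
\alpha(a,\otimes(p^*+\delta))=V_A+G_a\delta+Q_a(\delta)+O(|\delta|^3).
\end{equation}
Let $G:=(G_a)_{a\in S}:U\to\mathbb R^S$ and $\cT:=\ker G\subset U$.

\begin{definition}\label{d:regular}
The game is \emph{regular} if:

(i) the minimizer $p^*$ is unique;

(ii) there is a mixed strategy $\mu$ with support $S$ such that, for each $j$, the actions
minimizing $\alpha(\mu,\cdot,p^*_{-j})$ are exactly those in $\supp p_j^*$;

(iii) $G$ has range $\mu^\perp$, and $Q:=\sum_a\mu_aQ_a$ is positive definite on $\cT$.

\noindent The \emph{index} of a regular game is
$$r:=\dim\cT=\sum_{j=2}^n(|\supp p_j^*|-1)-(|S|-1).$$
\end{definition}

Thus $r$ is the number of degrees of freedom in the coalition's mixing, less the number in player 1's.

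\begin{theorem}[Generic dichotomy]\label{t:generic}
For any finite action sets, Lebesgue almost every payoff $\alpha$ is regular.
For each regular game there are constants $c,C>0$ such that, for all large $L$,
\begin{align*}
cL^{-2}\leq V_A-V_L&\leq CL^{-2}&&\hbox{if $r\geq1$},\\
0\leq V_A-V_L&\leq Ce^{-cL}&&\hbox{if $r=0$}.
\end{align*}
\end{theorem}

\subsubsection{Two symmetric games}
In two-choice \emph{Odd Man Out}, each of three players picks a sign, and a player who disagrees
with both others pays each of them one unit. Here $V_S=-1$ and $V_A=0$ \cite[\S2.1]{BBDJZ}.

\begin{theorem}[Odd Man Out]\label{t:omo}
For two-choice Odd Man Out, $\lim_{L\to\infty}L^2V_L=-\pi^2/16$.
\end{theorem}

The nearly optimal scripts that we construct steer the running sum of the members' moves, so that it stays
mostly in a window of width $2L$. This correlates their moves slightly at \emph{every} relevant lag.

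Finally, we consider the game that prompted the question. In three-player continuous guts, an action is a
threshold in $[0,1]$, and $\alpha$ is the one-shot payoff of \cite{CCZ}, recalled in \eqref{guts}.
We define $\Gamma_L$ as above, so each round is one deal at unit stakes, and player 1 sees past thresholds.
A synchronous coalition wins this game \cite{CCZ,BLPWZ}.

\begin{theorem}[Guts]\label{t:guts}
For three-player continuous guts and every $L\geq5$, the game $\Gamma_L$ has value exactly $0$.
\end{theorem}

At $L=5$ the two clocks still agree with probability $1/9$.
The theorem contains the result $V_A=0$ of \cite{BBDJZ}, which our proof does not use.
It adds that player 1 can himself force a fair return, against any script.

\subsection{Discussion and open problems}\label{s:disc}
The absence of feedback is essential: members who saw a common event could restart their counters from it.
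For this reason Theorem \ref{t:guts} concerns the one-shot payoff, and not recursive guts with a visible pot.

The proof of Theorem \ref{t:minimax} gives \eqref{universal} for any independent, identically distributed offsets
with finite mean and no atom larger than $1/L$. The other three theorems are proved only for geometric offsets.

We do not know the slowest rate possible for a single fixed finite game.
Symmetric games form a null set and often have several minimizers, so the generic picture within that class
remains open. So does Theorem \ref{t:guts} for $n\geq4$. We have not tried to optimize the constant $5$.

\section{General analysis}\label{s:gen}

\subsection{A formula for the value}
Let $X=(X_u)_{u\in\mathbb Z}$ be a stationary $B$-valued process. For $\bt=(t_2,\dots,t_n)\in\mathbb Z^{n-1}$ put
$$X_\bt:=(X^j_{t_j})_j,\qquad \cF_\bt:=\sigma(X^j_u:\ u<t_j,\ 2\leq j\leq n).$$
Let $P_\bt$ be the conditional law of $X_\bt$ given $\cF_\bt$, and let $p_\bt=(p_{j,\bt})_j$ be its marginals.
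We write $\one=(1,\dots,1)$, and $\mathbf e_j$ for the $j$th unit vector.
The symbol $\EE$ denotes expectation when $\bt=D$ is the random offset vector; we then usually drop the subscript $\bt$.
Define
$$\Phi_L(X):=\EE F(P).$$

\begin{proposition}\label{p:formula}
For a finite game, $\Gamma_L$ has value $V_L=\min_X\Phi_L(X)$, the minimum being over stationary processes.
\end{proposition}

\begin{proof}
We may take $|\alpha|\leq1$.
By martingale convergence, $EF(P_\bt)$ is the supremum of $E\alpha(a,X_\bt)$ over rules $a$ that depend on
finitely many of the symbols generating $\cF_\bt$.
Hence $\Phi_L$ is lower semicontinuous on the compact set of stationary laws, and has a minimum $V$.
Suppose the coalition uses a minimizer. In round $t$, player 1 knows no more than $D$ and the symbols
generating $\cF_{D+t\one}$. By stationarity, he earns at most $V$ in expectation in each round.

For the converse, consider the $T$-round game. Player 1 has finitely many pure strategies, and script laws induce
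a compact convex set of laws on $B^T$. So this game has a value $v_T$, and an optimal script $X$.
Since the coalition does not react to him, player 1's best reply to $X$ is myopic. That is,
$v_T=\frac1T\sum_{t<T}EF(R_t)$, where $R_t$ is the law of the coalition's move in round $t$ given its earlier moves.

Let $W$ consist of $D$ and the unplayed symbols $X^j_u$, $1\leq u<D_j$.
Its entropy is bounded by a constant $H$ independent of $T$ and $X$.
Let $R_t'$ be $R_t$ conditioned further on $W$. The chain rule and Pinsker's inequality give
$$\sum_{t<T}E\|R_t'-R_t\|_1\leq\sqrt{2TH}.$$
Now concatenate independent copies of $(X_1,\dots,X_T)$, and shift by a uniform random phase, to obtain a
stationary process $\tilde X$. As $F$ is convex, revealing the phase can only increase $\Phi_L(\tilde X)$.
Once it is revealed, the relevant conditional law at phase $t$ is $R_t'$, unless $\max_jD_j+t>T$. Therefore
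$$V\leq\Phi_L(\tilde X)\leq v_T+\sqrt{2H/T}+2E[\max_jD_j]/T.$$

A shifted script is again a script. So player 1 can force an average of $v_T$ on any block of $T$ consecutive rounds,
by starting his optimal $T$-round strategy afresh. Blocks of lengths $1,2,3,\dots$ then force $V$ in the long run.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:minimax}]
Scripts that are independent and identically distributed in time give $V_L\leq V_A$ and $V_1\leq V_S$,
while $F\geq V_S$ always. It remains to prove the lower bound in \eqref{universal}.

Let $X$ be stationary, and let $H_j(\bt):=H(X^j_{t_j}\mid\cF_\bt)\in[0,\log N]$.
By stationarity, advancing all clocks but the $j$th is the same as setting the $j$th back. Hence the conditional
mutual information between player $j$'s move and the others' is
$$I(X^j_{t_j};X^{-j}_\bt\mid\cF_\bt)=H_j(\bt)-H_j(\bt-\mathbf e_j).$$
These terms are nonnegative, and their sum over $t_j\in\mathbb Z$ telescopes to at most $\log N$.
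Each value of $D_j$ has probability at most $1/L$, so their average over $D$ is at most $(\log N)/L$.

By the chain rule, the expected relative entropy of $P_\bt$ with respect to $\otimes p_\bt$ is at most the sum of
these mutual informations over $j=3,\dots,n$. Pinsker's and Jensen's inequalities give
$$\EE\|P-\otimes p\|_1\leq\sqrt{2(n-2)(\log N)/L}.$$
Since $F(P)\geq F(\otimes p)-\|P-\otimes p\|_1\geq V_A-\|P-\otimes p\|_1$, the result follows.
\end{proof}

\subsection{Martingale estimates}\label{s:mart}
The finer results rest on a tradeoff. Correlation between two members makes each of them more predictable
at neighboring lags, and player 1 profits from predictability.

Fix a stationary script, a member $j$, and functions $\xi_i:B_i\to\mathbb R$. Put $\xi:=\sum_{i\neq j}\xi_i(X^i_{t_i})$ and
\begin{equation}\label{yz}
\begin{aligned}
y&:=E[\xi_j(X^j_{t_j})\mid\cF_\bt],&\qquad \hat y&:=E[\xi_j(X^j_{t_j})\mid\cF_\bt,X^{-j}_\bt],\\
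z&:=E[\xi\mid\cF_\bt],& \hat z&:=E[\xi\mid\cF_\bt,X^j_{t_j}].
\end{aligned}
\end{equation}
Thus $y$ is an arbitrary affine function of $p_j$, and $z$ is an arbitrary affine function of $p_{-j}$.
Both $(y,\hat y)$ and $(z,\hat z)$ are martingale steps. For $L>1$, set
$$\kappa:=\theta^{2-n}-1=O(1/L).$$
When $n=3$, we have $\kappa=1/(L-1)$.

\begin{lemma}\label{l:avg}
For $L>1$ and every convex function $h$,
$$\EE[h(\hat y)-h(y)]+\theta\,\EE[h(\hat z)-h(z)]\leq\kappa\,\EE|h(y)-h(z)|.$$
Both terms on the left are nonnegative.
\end{lemma}

\begin{proof}
Expectations at $\bt$ depend only on the class of $\bt$ modulo $\one$.
The probability that $D$ lies in this class is proportional to $\theta^{\sum_i(t_i-\min\bt)}$.
Each class has exactly one representative with $\min_{i\neq j}t_i=0$.
Fix such a $\bt_{-j}$, and let $d=t_j$ range over $\mathbb Z$.
The weights $w_d$ of these classes are proportional to $\theta^d$ for $d\geq0$ and to $\theta^{(n-2)|d|}$ for $d\leq0$. Hence
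$$w_{d+1}\geq\theta w_d,\qquad|w_{d+1}-w_d|\leq\kappa w_d.$$

Let $C_d:=E[h(z_d)-h(y_d)]$. Let $\beta_d:=E[h(\hat y_d)-h(y_d)]$ and $\beta_d':=E[h(\hat z_d)-h(z_d)]$,
which are nonnegative by Jensen's inequality.
We have $\hat z_d=z_{d+1}$, and by stationarity $\hat y_d$ has the law of $y_{d-1}$.
Thus $C_d-C_{d-1}=\beta_d+\beta'_{d-1}$. Summing by parts,
$$\sum_dw_d(\beta_d+\theta\beta_d')\leq\sum_dw_d(C_d-C_{d-1})=\sum_d(w_d-w_{d+1})C_d\leq\kappa\sum_dw_d|C_d|.$$
Now sum over $\bt_{-j}$.
\end{proof}

\begin{lemma}\label{l:step}
Let $(y,\hat y)$ be a martingale step with values in $[-1,1]$.
Let $\phi\geq0$ have Lipschitz constant at most $\ell<1$ on $[-1,1]$, let $\lambda>0$, and let $h''=1/(\phi+\lambda)$. Then
$$E|\hat y-y|\leq E\phi(y)+\lambda+\frac{E[h(\hat y)-h(y)]}{2(1-\ell)^2}.$$
\end{lemma}

\begin{proof}
Put $\Delta:=\hat y-y$ and $K:=\phi(y)+\lambda+\ell|\Delta|$. Between $y$ and $\hat y$ we have $h''\geq1/K$, so
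$$R:=h(\hat y)-h(y)-h'(y)\Delta\geq\Delta^2/(2K).$$
By the arithmetic-geometric mean inequality,
$$|\Delta|\leq(1-\ell)K+\frac{\Delta^2}{4(1-\ell)K}\leq(1-\ell)(\phi(y)+\lambda)+\ell|\Delta|+\frac R{2(1-\ell)}.$$
Rearrange and take expectations, using $E[h'(y)\Delta]=0$.
\end{proof}

\section{Generic games}\label{s:generic}
That almost every game is regular is shown in Appendix \ref{s:sard}. Here we prove the estimates of Theorem \ref{t:generic}.

\subsection{What player 1 can force}

\begin{lemma}\label{l:growth}
In a regular game there is $c>0$ such that, for all $p$ and $\delta=p-p^*$,
$$\cE(p):=F(\otimes p)-V_A\geq c\big(|\delta|^2+\dist(\delta,\cT)\big).$$
\end{lemma}

\begin{proof}
The vector $\delta$ lies in the closed cone $\mathcal C$ of vectors whose components have sum zero and are nonnegative off
the supports of the $p_j^*$. By Definition \ref{d:regular}(ii), $\sum_a\mu_aG_a\delta\geq0$ on $\mathcal C$, with equality only on $U$.
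As $\mu$ has support $S$, it follows that $\max_{a\in S}G_a\delta$ is nonnegative on $\mathcal C$ and vanishes only on $\cT$.
This function and the cone are both invariant under translation by $\cT$.
By homogeneity and compactness, $\max_aG_a\delta\geq c\rho$, where $\rho:=\dist(\delta,\cT)$.

Using \eqref{taylor}, first with the maximizing $a$ and then averaged over $\mu$, we obtain
$$\cE\geq c\rho-C|\delta|^2,\qquad \cE\geq Q(\delta)-C|\delta|^3\geq c|\delta|^2-C\rho^2-C|\delta|^3.$$
Adding a small multiple of the first inequality to the second gives the claim for small $\delta$.
For other $\delta$ it follows from compactness and the uniqueness of $p^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:generic}, upper bounds]
Let $X$ be stationary. Constants $C$ below depend only on the game.
Fix $j$ and $x\in B_j$, and in \eqref{yz} take $y=p_j(x)-p_j^*(x)$.

By multilinearity, $Q$ vanishes on vectors with only one nonzero component.
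So $\cT$ contains no such vector, and the projection $\delta\mapsto\delta_{-j}$ is injective on $\cT$.
Hence there is a linear function $z$ of $\delta_{-j}$ that agrees with $y$ on $\cT$.
Lemma \ref{l:growth} gives
$$|y-z|\leq C\cE,\qquad y^2\leq C\cE,\qquad\hbox{and, if $r=0$,}\quad|y|\leq C\cE.$$
Let $R\geq1$ be an upper bound for $|z|$, and let $0<\eta\leq1/4$. Choose
$$
\phi(u)=\eta u^2,\quad\lambda=\frac1{\eta^3L^2}\quad\hbox{if $r\geq1$};\qquad
\phi(u)=\eta|u|,\quad\lambda=\frac{\eta R}{e^{\eta^2L}-1}\quad\hbox{if $r=0$}.
$$
Let $h''=1/(\phi+\lambda)$ and $h'(0)=0$.
In both cases $\phi(y)\leq C\eta\cE$, and on $[-R,R]$ we have $|h'|\leq\int_0^R(\phi+\lambda)^{-1}\leq2\eta L$.
Lemma \ref{l:step} with $\ell=1/2$, and Lemma \ref{l:avg}, give for $L\geq2$
\begin{equation}\label{absorb}
\EE|\hat y-y|\leq\EE\phi(y)+\lambda+4\kappa\eta L\,\EE|y-z|\leq C\eta\,\EE\cE+\lambda.
\end{equation}

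Summed over $x\in B_j$, the left side equals $\EE\|P-p_j\otimes P_{-j}\|_1$, where $P_{-j}$ is the joint marginal of the other members.
Splitting off one member at a time shows that $\|P-\otimes p\|_1\leq\sum_j\|P-p_j\otimes P_{-j}\|_1$. Therefore
$$\Phi_L(X)-V_A\geq\EE\cE-C\,\EE\|P-\otimes p\|_1\geq(1-C\eta)\EE\cE-C\lambda.$$
Fixing $\eta\leq1/C$ yields $V_L\geq V_A-C\lambda$.
\end{proof}

\subsection{What the coalition can force}
In this subsection $p^*$ is any minimizer, in a game that need not be regular.
Suppose that $v,w\in U$ and $q>0$ satisfy
\begin{equation}\label{vw}
v\neq0,\qquad G_av=0,\qquad G_aw+Q_a(v)=q\qquad\hbox{for all $a\in S$.}
\end{equation}
Let $P^*:=\otimes p^*$, with expectation $E^*$. On the supports of the $p^*_j$, define
$$\varphi_j:=\frac{v_j}{p_j^*},\qquad\psi_j:=\frac{w_j}{p_j^*},\qquad s:=\sum_j\varphi_j(x_j),\qquad
g:=\sum_{i<j}\varphi_i(x_i)\varphi_j(x_j)+\sum_j\psi_j(x_j).$$
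Put $\sigma^2:=E^*s^2>0$ and $G_{aj}:=E^*[\alpha(a,\cdot)\varphi_j]$.
Then $E^*\varphi_j=E^*g=0$, and \eqref{vw} says that
\begin{equation}\label{moments}
E^*[\alpha(a,\cdot)s]=\sum_jG_{aj}=0,\qquad E^*[\alpha(a,\cdot)g]=q\qquad(a\in S).
\end{equation}
Finally, let $\Lambda:=E\max_{a\in S}|\sum_j\tau_jG_{aj}|$, where the $\tau_j$ are independent exponential variables of mean one.

\begin{proposition}\label{p:script}
Assume \eqref{vw}. Let $\zeta$ be a smooth function, and $m$ a smooth positive probability density, on a circle of any length. Then
\begin{equation}\label{functional}
\limsup_{L\to\infty}L^2(V_L-V_A)\leq q\int(\zeta'+\zeta^2)m+\frac{\sigma^2\Lambda}2\int|(m\zeta')'|.
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1: the script.}
Put $\eps:=1/L$, $k:=\zeta'+\zeta^2$, and $b:=\sigma^2(m'/(2m)-\zeta)$.
Define a Markov chain on the circle as follows. Given $Z_u$, draw $X_u$ from the distribution
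\begin{equation}\label{chain}
P^*\cdot\big(1+\eps\zeta(Z_u)s+\eps^2k(Z_u)g\big),\qquad\hbox{and set}\quad Z_{u+1}=Z_u+\eps s(X_u)+\eps^2b(Z_u).
\end{equation}
For small $\eps$ this is a Feller chain on a compact space, so it has a stationary version. Its $X$-component is our script.

For smooth $\chi$, Taylor expansion gives
$$E[\chi(Z_1)-\chi(Z_0)\mid Z_0]=\eps^2\cL\chi(Z_0)+O(\eps^3),\qquad
\cL\chi:=\frac{\sigma^2}2\chi''+(\sigma^2\zeta+b)\chi'=\frac{\sigma^2}{2m}(m\chi')'.$$
Any weak limit of the law of $Z_0$ therefore annihilates the range of $\cL$.
This range consists of all smooth functions of $m$-mean zero. Hence the law of $Z_0$ tends to $m$ as $\eps\to0$.

\medskip

{\bf Step 2: a likely event.}
Fix $\bt$, shifted so that $\min_jt_j=0$, and let $d:=\max_jt_j$.
We may assume $d\leq L^{1.1}$, since other offsets have probability $o(\eps^2)$.
Let $\cG\supset\cF_\bt$ be generated by $Z_0$ and by all script symbols up to time $d$, except the \emph{hidden} ones $x:=X_\bt$.
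By convexity of $F$, it suffices to bound player 1's payoff when he knows $\cG$.

Put
$$f:=g-\tfrac12s^2=\sum_j\big(\psi_j-\tfrac12\varphi_j^2\big)(x_j).$$
This is a sum of functions of single coordinates, and $E^*f=-\sigma^2/2$.
Given the past, $s(X_u)$ and $f(X_u)+\sigma^2/2$ have means $O(\eps)$.
By Azuma's inequality, with probability $1-o(\eps^2)$, all their partial sums over $0\leq u\leq d$ are at most $L^{0.6}$ in modulus.
Changing $x$ alters these sums by $O(1)$.
So there is a $\cG$-measurable event of probability $1-o(\eps^2)$ on which they are $O(L^{0.6})$ for every value of $x$.
We work on this event. All error terms below are uniform there and in $\bt$.

\medskip

{\bf Step 3: the conditional law.}
Lift $Z$ to the real line, and regard $X_u$ and $Z_u$ as functions of $x$.
By \eqref{chain}, the law of $x$ given $\cG$ is proportional to $P^*(x)e^{\ell(x)}$, where
$$\ell=\sum_{u=0}^d\log\big(1+\eps\zeta(Z_u)s(X_u)+\eps^2k(Z_u)g(X_u)\big).$$
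Let $\Psi'=\zeta$. Comparing the Taylor expansion of each logarithm with that of $\Psi(Z_{u+1})-\Psi(Z_u)$ gives
\begin{equation}\label{loglik}
\ell=\Psi(Z_{d+1})-\Psi(Z_0)+\eps^2\sum_{u=0}^d\big[k(Z_u)f(X_u)-(\zeta b)(Z_u)\big]+\eps^3\sum_{u=0}^dR_\eps(Z_u,X_u),
\end{equation}
where $R_\eps$ and $\partial_ZR_\eps$ are bounded uniformly in $\eps$.

Let $\bar Z_u$ solve the recursion in \eqref{chain}, starting from $Z_0$, with the hidden terms $\varphi_j(x_j)$ omitted from $s(X_u)$.
It does not depend on $x$. By Step 2, both $Z_u$ and $\bar Z_u$ are $Z_0+O(L^{-0.4})$ for $0\leq u\leq d+1$.
From here on, functions written without an argument are evaluated at $Z_0$, or at $x$, as appropriate. Put
$$y_u:=\sum_{j:\,t_j<u}\varphi_j(x_j),\qquad Y:=\sum_{u=0}^dy_u=\sum_j(d-t_j)\varphi_j(x_j).$$
Subtracting the two recursions gives the first estimate below, and substituting it back gives the second:
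$$Z_u-\bar Z_u=\eps y_u+O(L^{-1.9}),\qquad Z_{d+1}-\bar Z_{d+1}=\eps s+\eps^3b'Y+o(\eps^2).$$
Here we have used $\eps^3(d+1)=O(L^{-1.9})$, so that $\eps^3(d+1)L^{-0.4}=o(\eps^2)$.

Write $\equiv$ for equality up to $o(\eps^2)$ and terms independent of $x$. With $\bar\zeta:=\zeta(\bar Z_{d+1})$, we get
$$\Psi(Z_{d+1})\equiv\eps\bar\zeta s+\tfrac12\eps^2\zeta's^2+\eps^3\zeta b'Y.$$
Expand the middle sum of \eqref{loglik} about $\bar Z_u$. Since $f$ is additive over coordinates,
\begin{align*}
\eps^2\sum_u\big[k(Z_u)f(X_u)-(\zeta b)(Z_u)\big]&\equiv\eps^2kf+\eps^3\sum_uy_u\big[k'f(X_u)-(\zeta b)'\big]\\
&\equiv\eps^2kf-\eps^3\Big[\frac{\sigma^2}2k'+(\zeta b)'\Big]Y.
\end{align*}
The last line uses the bound on partial sums of $f$, and the fact that $y_u$ has at most $n-1$ jumps.
The final term of \eqref{loglik} varies with $x$ by only $O(\eps^3+\eps^4d)=o(\eps^2)$.

Since $\frac{\sigma^2}2k'+\zeta'b=\cL\zeta$, these contributions add up to
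$$\ell\equiv\eps\bar\zeta s+\eps^2\big(\tfrac12\zeta's^2+kf\big)-\eps^3(\cL\zeta)Y.$$
Now exponentiate, using $\frac12(\zeta'+\zeta^2)s^2+kf=kg$. As $s$, $g$, and $Y$ have $P^*$-mean zero,
the law of $x$ given $\cG$ is
\begin{equation}\label{posterior}
P^*\cdot\big(1+\eps\bar\zeta s+\eps^2kg-\eps^3(\cL\zeta)Y+o(\eps^2)\big).
\end{equation}

\medskip

{\bf Step 4: the payoff.}
For small $\eps$, every best response to \eqref{posterior} lies in $S$. By \eqref{moments}, an action $a\in S$ earns
$$V_A+\eps^2\Big(qk(Z_0)+\cL\zeta(Z_0)\sum_j\eps t_jG_{aj}\Big)+o(\eps^2).$$
The inner sum is unchanged when a multiple of $\one$ is added to $\bt$.
Maximize over $a$, and average over $Z_0$ and $D$.
The variables $\eps D_j$ are uniformly integrable and converge in law to the $\tau_j$. Together with Step 1, this gives
$$\Phi_L(X)\leq V_A+\eps^2\Big(q\int km+\Lambda\int|\cL\zeta|m\Big)+o(\eps^2),$$
which is \eqref{functional}.
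\end{proof}

\begin{lemma}\label{l:profile}
For every $\eta>0$ there is a pair $(\zeta,m)$ as in Proposition \ref{p:script} such that
$$\int(\zeta'+\zeta^2)m\leq-\frac{3\pi^2}{16}+\eta,\qquad\int|(m\zeta')'|\leq\frac{\pi^2}4+\eta.$$
\end{lemma}

\begin{proof}
On $(-1,1)$ let $m_0(z):=\cos^2(\pi z/2)$ and $\zeta_0(z):=-\frac\pi4\tan(\pi z/2)$. Then
$$\int m_0=1,\qquad m_0\zeta_0'=-\pi^2/8,\qquad\int\zeta_0^2m_0=\pi^2/16.$$
Let $\chi\geq0$ be smooth and even, nonincreasing on $[0,1]$, with $\chi(0)=1$ and support $[-\rho,\rho]\subset(-1,1)$.
Define $\zeta$ on $[-1,1]$ by $\zeta(0)=0$ and $\zeta'=\chi\zeta_0'$, and extend it smoothly to $\mathbb R/4\mathbb Z$.
For small $\delta>0$, choose a smooth positive probability density $m$ equal to $m_0$ on $[-\rho,\rho]$ and to $\delta$ on $[1,3]$.

On $[-1,1]$ we have $m\zeta'=-\pi^2\chi/8$ and $|\zeta|\leq|\zeta_0|$.
On $\rho\leq|z|\leq1$ the function $\zeta^2$ is constant, and $m$ has less mass there than $m_0$. Hence
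$$\int(\zeta'+\zeta^2)m\leq-\frac{\pi^2}8\int\chi+\frac{\pi^2}{16}+O(\delta),\qquad\int|(m\zeta')'|=\frac{\pi^2}4+O(\delta).$$
Choose first $\chi$ with $\int\chi$ close to $2$, and then $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:generic}, lower bounds]
The bound $V_A-V_L\geq0$ is in Theorem \ref{t:minimax}. Let $r\geq1$, take $0\neq v\in\cT$, and put $q:=Q(v)>0$.
The vector $(q-Q_a(v))_{a\in S}$ lies in $\mu^\perp$, the range of $G$. So \eqref{vw} has a solution $w$.

Take $(\zeta,m)$ from Lemma \ref{l:profile} with $\eta=1$, and replace it by $(\omega\zeta(\omega z),\omega m(\omega z))$ on a circle of length $4/\omega$.
The first integral in \eqref{functional} is negative and is multiplied by $\omega^2$. The second is multiplied by $\omega^3$.
For small $\omega>0$ the right side of \eqref{functional} is therefore negative.
\end{proof}

\section{Odd Man Out}\label{s:omo}
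With actions in $\{\pm1\}$, the payoff to player 1 is
$$\alpha(a,x)=\tfrac12a(x_2+x_3)-x_2x_3.$$
This game has three minimizers, so it is not regular, but both halves of the above analysis apply with sharp constants.

\begin{proof}[Proof of Theorem \ref{t:omo}]
{\bf The coalition.}
Take $p^*$ uniform, which attains $V_A=0$ and has $S=A$. Take $\varphi_2=x_2$, $\varphi_3=-x_3$, and $w=0$.
Then $G_{a2}=-G_{a3}=a/2$, and \eqref{moments} holds with $q=1$.
Also $\sigma^2=2$ and $\Lambda=\frac12E|\tau_2-\tau_3|=\frac12$.
Proposition \ref{p:script} and Lemma \ref{l:profile} give
$$\limsup_{L\to\infty}L^2V_L\leq-\frac{3\pi^2}{16}+\frac12\cdot\frac{\pi^2}4=-\frac{\pi^2}{16}.$$

{\bf Player 1.}
For a stationary script, let $y$ and $z$ in \eqref{yz} be the conditional means of $X^2_{t_2}$ and $-X^3_{t_3}$.
Let $K$ be the conditional covariance of these two variables. Then
$$F(P)=\tfrac12|y-z|+yz+K.$$
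Since the variables are signs, $|K|=E[|\hat y-y|\mid\cF_\bt]=E[|\hat z-z|\mid\cF_\bt]$.

Fix $0<\eta<1/4$, and put $\phi(u):=\min\{u^2,\eta^2(1-|u|)\}$. This is $2\eta$-Lipschitz on $[-1,1]$.
Let $m\leq M$ be the numbers $|y|$ and $|z|$ in increasing order. We claim that
\begin{equation}\label{omogrowth}
\tfrac12|y-z|+yz\geq(\tfrac12-2\eta)(M-m)+\tfrac12(\phi(y)+\phi(z)).
\end{equation}
Indeed, the left side equals $\frac12(M-m)+mM$ if $yz\geq0$, and $\frac12(M-m)+m(1-M)$ otherwise.
So it is at least $\frac12(M-m)+m\nu$, where $\nu:=\min\{M,\eta,1-M\}$.
Next, $m\nu\geq M\nu-\eta(M-m)$. Considering $M\leq\eta$ and $M>\eta$ separately shows that $M\nu\geq\phi(M)$.
Finally, $\phi(M)\geq\frac12(\phi(m)+\phi(M))-\eta(M-m)$. This proves \eqref{omogrowth}.

Let $\omega>\pi/4$ and $\lambda:=\omega^2/L^2$. Let $h$ be even, with $h''=1/(\phi+\lambda)$. Then
$$|h(y)-h(z)|\leq h'(1)(M-m),\qquad
h'(1)\leq\frac\pi{2\sqrt\lambda}+\frac{\log(1+\eta^2/\lambda)}{\eta^2}=\frac{\pi L}{2\omega}+O(\log L).$$
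Average Lemma \ref{l:step} for $y$ and for $z$, and apply Lemma \ref{l:avg}. This gives
$$\EE|K|\leq\tfrac12\EE[\phi(y)+\phi(z)]+\lambda+\frac{\kappa h'(1)}{4\theta(1-2\eta)^2}\,\EE(M-m).$$
As $L\to\infty$, the last coefficient is at most $\pi/(8\omega(1-2\eta)^2)+o(1)$.
Because $\omega>\pi/4$, we can fix $\eta$ so that this is below $\frac12-2\eta$ for large $L$.
With \eqref{omogrowth}, we then have $\Phi_L(X)\geq-\omega^2/L^2$ for every $X$. Now let $\omega\downarrow\pi/4$.
\end{proof}

\section{Continuous Guts}\label{s:guts}
In continuous guts, hands are independent and uniform on $[0,1]$, and player $j$ holds when his hand exceeds a threshold $x_j$.
The six cases of the three-player payoff of \cite{CCZ} (see \cite[Proposition 3.2]{BLPWZ}) combine into the single formula
\begin{equation}\label{guts}
\alpha=2x_1-2x_1^3-x_2-x_3+2x_1x_2x_3+6\int_{x_1}^1\big[\max(u,x_2)\max(u,x_3)-u^2\big]du.
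\end{equation}
Let $x_*:=1/\sqrt2$ be the equilibrium threshold. Write $x_2=x_*+a$ and $x_3=x_*+b$, and let $a_\pm,b_\pm\geq0$ be the positive and negative parts.

\begin{lemma}\label{l:guts}
For $0\leq\lambda\leq x_*/3$,
\begin{align*}
\frac{\alpha(x_*-\lambda,x_2,x_3)}{x_*}\geq{}&\big[3b_+^2-(2a_--3\lambda)b_+\big]+\big[3a_+^2-(2b_--3\lambda)a_+\big]\\
&+2\lambda(a_-+b_-)-3\lambda^2-6\int_0^\lambda\min(t,b_-)\,dt.
\end{align*}
\end{lemma}

\begin{proof}
For $u\geq x_*$, the integrand in \eqref{guts} is at least $x_*[(x_2-u)_++(x_3-u)_+]$. Hence
\begin{equation}\label{atstar}
\alpha(x_*,x_2,x_3)\geq2x_*ab+3x_*(a_+^2+b_+^2).
\end{equation}
Differentiating \eqref{guts}, we find at $x_1=u$ that
\begin{equation}\label{deriv}
-\partial_{x_1}\alpha=6\max(u,x_2)\max(u,x_3)-3-2x_*(a+b)-2ab.
\end{equation}
Let $u=x_*-t$ with $0\leq t\leq\lambda$. Then $\max(u,x_2)\geq u+a_+$, and $\max(u,x_3)=x_*-\min(t,b_-)+b_+$.
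Their product is at least $u(x_*-\min(t,b_-))+u(a_++b_+)$. Therefore
$$-\partial_{x_1}\alpha\geq2x_*(a_-+b_-)-6x_*t-6x_*\min(t,b_-)+(4x_*-6t)(a_++b_+)-2ab.$$
Integrate over $0\leq t\leq\lambda$ and add \eqref{atstar}. The lemma follows from
$$4x_*\lambda-3\lambda^2\geq3x_*\lambda,\qquad 2(x_*-\lambda)ab\geq-2x_*(a_-b_++a_+b_-).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:guts}]
By \eqref{guts} and \eqref{deriv}, $\alpha(x_1,x_*,x_*)$ vanishes for $x_1\leq x_*$ and decreases thereafter.
So the constant script $(x_*,x_*)$ holds player 1 to $0$.

Now let $X$ be a stationary script with finitely many values, and let $F$ be the maximum over all $x_1\in[0,1]$.
In \eqref{yz}, let $y$ and $z$ be the conditional means of $a_-$ and $b_-$. We claim that
\begin{equation}\label{gutskey}
\frac{F(P)}{x_*}\geq\frac{y^2+z^2}{12}-\frac13E\big[(\hat y-y)^2+(\hat z-z)^2\mid\cF_\bt\big].
\end{equation}
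By symmetry we may assume $y\geq z$. Take $\lambda=y/3\leq x_*/3$ in Lemma \ref{l:guts}, and take expectations given $\cF_\bt$.

In the first bracket we may replace $a_-$ by $\hat y$, since $b_+$ is a function of $X^3_{t_3}$.
After this replacement, minimizing over $b_+\geq0$ shows that the bracket is at least $-\frac1{12}(2\hat y-y)_+^2$.
The function $u\mapsto u_+^2$ has second derivative at most $2$. So the conditional mean of the first bracket is at least
$$-\tfrac1{12}y^2-\tfrac13E[(\hat y-y)^2\mid\cF_\bt].$$
Likewise, that of the second is at least $-\frac1{12}(2z-y)_+^2-\frac13E[(\hat z-z)^2\mid\cF_\bt]$.
By concavity, the conditional mean of $\min(t,b_-)$ is at most $\min(t,z)$.
Thus \eqref{gutskey} will follow once we show that
$$J:=\tfrac14y^2+\tfrac23yz-\tfrac1{12}(2z-y)_+^2-6\int_0^{y/3}\min(t,z)\,dt-\tfrac1{12}(y^2+z^2)\geq0.$$
If $z\leq y/3$, then $6\int_0^{y/3}\min(t,z)\,dt=2yz-3z^2$, and
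$$J=\tfrac16(y-4z)^2+\tfrac14z^2\geq0.$$
If $y/3\leq z\leq y$, the same integral term is $y^2/3$, and
$$12J=8yz-2y^2-z^2-(2z-y)_+^2\geq0,$$
because $2y^2\leq6yz$ and $(2z-y)_+^2\leq z^2\leq yz$. This proves \eqref{gutskey}.

Apply Lemma \ref{l:avg} with $h(u)=u^2$ and with the second function taken to be zero.
This gives $\EE(\hat y-y)^2\leq\EE y^2/(L-1)$, and the same holds for $z$. Hence
$$\frac{\Phi_L(X)}{x_*}\geq\Big(\frac1{12}-\frac1{3(L-1)}\Big)\EE(y^2+z^2)\geq0\qquad\hbox{for $L\geq5$.}$$

It remains to pass to the continuum. Since $\alpha$ is Lipschitz, Proposition \ref{p:formula} shows that the finite game with all
thresholds on a mesh of size $1/M$ has value at least $-C/M$.
So for some $T_M$, player 1 can force an average of at least $-2C/M$ in its $T_M$-round version.
By rounding the thresholds that he observes, he can force $-C'/M$ on any block of $T_M$ rounds of the continuous game.
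Let him play such blocks in succession, increasing $M$ so slowly that each block is a vanishing fraction of the elapsed time.
This forces $0$ in the long run.
\end{proof}

\appendix

\section{Almost every game is regular}\label{s:sard}
We use the standard argument for generic optimality conditions; compare \cite{SR}.
The regular games form a semialgebraic, hence measurable, set. By Fubini's theorem, it suffices to fix $\alpha$ and show that
$$\alpha(a,x)+b_a+\sum_jc_j(x_j)$$
is regular for almost every $(b,c)$.

The value $V_A$ of this game is concave in $c$, and every minimizer $p^*$ is a supergradient.
Concave functions are differentiable almost everywhere, which gives (i).

Apply the minimax theorem to the linearization at $p^*$. This gives a mixed best response $\mu$ against which each $p_j^*$ is optimal for the coalition.
Let $S_0:=\supp\mu$, and let $\Pi$ be the open face of the product of simplices that contains $p^*$.
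With $\tau:=V_A-c\cdot p^*$, the triple $(p^*,\mu,\tau)$ solves
\begin{equation}\label{kkt}
-\nabla_\Pi\,\alpha(\mu,\otimes p)=c|_\Pi,\qquad\tau-\alpha(a,\otimes p)=b_a\quad(a\in S_0),
\end{equation}
where $c|_\Pi$ is the restriction of $c$ to the tangent space $U$ of $\Pi$.
For each of the finitely many pairs $(\Pi,S_0)$, this is a square system in $(p,\mu,\tau)$.
By Sard's theorem, for almost every right side all its solutions are nondegenerate, and so there are countably many.

The solutions do not depend on $b_a$ for $a\notin S_0$, nor on $c_j(x)$ for actions $x$ outside the supports.
For almost every value of these parameters, therefore, none of those actions is tied with the ones in use.
Thus $S_0=S$, and (ii) holds.

After a change of the variable $\dot\tau$, the Jacobian of \eqref{kkt} is, up to signs,
$$(\dot p,\dot\mu,\dot\tau)\mapsto\big(Q''\dot p+G^T\dot\mu,\ G\dot p-\dot\tau\one\big),\qquad\dot p\in U,\quad\textstyle\sum_a\dot\mu_a=0,$$
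where $G$ and the Hessian $Q''$ belong to the perturbed game.
The range of $G$ lies in $\mu^\perp$, and surjectivity of the Jacobian shows that it equals $\mu^\perp$.
Since $G^T\mu=0$, the vectors $G^T\dot\mu$ fill the annihilator of $\cT$.
So injectivity of the Jacobian shows that $Q$ is nondegenerate on $\cT$.

Finally, for $v\in\cT$ choose $w\in U$ with $G_aw+Q_a(v)=Q(v)$ for all $a\in S$. Then
$$F(\otimes(p^*+tv+t^2w))=V_A+t^2Q(v)+O(t^3),$$
so $Q(v)\geq0$. This proves (iii), and completes the proof of Theorem \ref{t:generic}.

\begin{remark}
Both cases of Theorem \ref{t:generic} occur. A regular game with pure $p^*$ has $r=0$.
The game $\alpha=a(x_2-x_3)+x_2x_3$, with actions $\pm1$, is regular with $r=1$.
\end{remark}

\section{Sharpness of the universal rate}\label{s:sharp}

\begin{proposition}\label{p:sharp}
There are absolute constants $c,C>0$ such that, for each integer $L\geq2$, some three-player game with $|\alpha|\leq1$ and $N\leq CL$
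has $V_A-V_L\geq cL^{-1/2}$.
\end{proposition}

\begin{proof}
Let $M$ be a power of two. Player 2 chooses a vector $h$ that is a row of an $M\times M$ Hadamard matrix or the negative of one.
Player 3 chooses an index $i\leq M$ and a sign $\xi$. Player 1 chooses $a,b\in\{\pm1\}^M$, and
$$4\alpha:=\frac{a\cdot h}M+b_i-\frac1M\sum_lb_l-h_i\xi.$$
Thus $N=2M$. If $\nu$ is the law of $i$ under $P$, and $\nu_0$ is uniform, then
\begin{equation}\label{hadamard}
4F(P)=M^{-1}\|Eh\|_1+\|\nu-\nu_0\|_1-E[h_i\xi].
\end{equation}
For a product law, $E[h_i\xi]\leq\sum_l\nu_l|Eh_l|$. Hence $V_A\geq0$.

For the script, let all $h^s$ and $i_t$ be independent and uniform. Given these, let the $\xi_t$ be independent, with means
$$\tfrac12\sin\Big(L^{-1/2}\sum_{|s-t|\leq L}h^s_{i_t}\Big).$$
Then $E[h^s_{i_t}\xi_t]=\frac12\sin(L^{-1/2})\cos^{2L}(L^{-1/2})$ if $|s-t|\leq L$, and it is zero otherwise.
As $\Pr(|D_2-D_3|\leq L)\geq1/4$, the last term of \eqref{hadamard} contributes at most $-c_0L^{-1/2}$ to $4\Phi_L$.
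The middle term vanishes, because $i_t$ is independent of $\cF_{(s,t)}$.

To bound the first term, condition on every script symbol except $h^s$. By convexity this can only increase it.
Let $\rho$ be the posterior density of $h^s$ with respect to the uniform law.
The coordinates of $h$ are orthonormal for that law. By Bessel's inequality, the first term is at most $M^{-1/2}\|\rho\|_{L^2}$.

Let $R_h$ be the law of $(\xi_t)_{|t-s|\leq L}$ given $h^s=h$, the other vectors, and the indices. Let $\bar R$ be its average over $h$.
The mean of each $\xi_t$ lies in $[-\frac12,\frac12]$, and varies with $h$ by at most $L^{-1/2}$.
So each of these $2L+1$ signs has $\chi^2$-divergence at most $4/(3L)$ between any two values of $h$. By convexity of $1/x$,
$$E\|\rho\|_{L^2}^2=E\sum_\xi\frac{R_h(\xi)^2}{\bar R(\xi)}\leq\sup\sum_\xi\frac{R_h(\xi)^2}{R_{h'}(\xi)}\leq\Big(1+\frac4{3L}\Big)^{2L+1}\leq e^4,$$
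where the supremum is over $h$, $h'$, and the conditioning variables.
Therefore $4V_L\leq e^2M^{-1/2}-c_0L^{-1/2}$. Take $M$ to be the least power of two exceeding $4e^4L/c_0^2$.
\end{proof}

\section{A practical strategy for player 1}\label{s:alg}
The strategy in Proposition \ref{p:formula} requires the solution of large matrix games.
At some cost in the rate, a smoothed form of Fictitious Play with short memory suffices.
We use the following fact \cite[Theorem 2.2]{CL}. Over $M$ rounds with payoffs in $[-1,1]$, against any fixed sequence of opposing moves,
the exponential weights algorithm earns in expectation at least the total of the best fixed action, less $\sqrt{2M\log|A|}$.

\begin{proposition}\label{p:hedge}
Let $|\alpha|\leq1$, and let player 1 restart exponential weights every $M$ rounds of $\Gamma_L$.
Against every script, his expected average payoff on each block is at least
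$$V_A-\sqrt{2(\log|A|)/M}-2(n-1)(n-2)M^2/L^2.$$
For $M=\lceil L^{4/5}\rceil$ this is $V_A-O(L^{-2/5})$.
\end{proposition}

\begin{proof}
Condition on the script. Since the offsets are independent, the coalition's move in round $t$ has a product law $\otimes p(t)$.
The laws of $D_j$ and $D_j+1$ are at $\ell^1$-distance $2/L$, so $\|p_j(t+1)-p_j(t)\|_1\leq2/L$.

Let $\bar p$ be the average of $p(t)$ over a block, and expand $\otimes p(t)$ about $\bar p$.
The linear terms average to zero, and the Taylor remainder has norm at most $\binom{n-1}2(2M/L)^2$.
A best response to $\otimes\bar p$ therefore earns at least $V_A$ less this amount, on average over the block.
Now apply the regret bound.
\end{proof}

\end{document}
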